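\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\badag}{\textsf{bAdag}}
\newcommand{\name}{\textsf{rBCG}}

\title{The price of bound constraints for block coordinate methods\\ with relative gradient noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unconstrained experiments, the block coordinate AdaGrad method \badag\ is robust when each partial derivative is multiplied by $1+\delta\mathcal N(0,1)$. We ask whether such robustness is possible under bound constraints. The box-constrained version of \badag\ does not have it: we characterize its possible limits, and show that it can be almost surely unbounded on a strongly convex quadratic in one variable. We then determine the complexity of the problem. With $d$ blocks of size at most $B$, an $L$-Lipschitz gradient, an initial gap $\Gamma$ and $\delta\le1$, a new method finds an $\epsilon$-critical point with $\calO\big(d(1+\delta^2\log 2B)L\Gamma\epsilon^{-2}\big)$ noisy block gradients. This is the noise-free order in $\epsilon$, although the variance does not vanish at a solution. For large blocks we prove a matching lower bound for all randomized algorithms that query feasible points. The unconstrained complexity does not depend on $B$, so bounds cost exactly a logarithm of the block size. Matching bounds are also given for arbitrary unbiased noise of bounded relative variance.
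\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\calC}f(x),\qquad \calC=\{x\in\R^N : a_i\le x_i\le u_i\},
\end{equation}
where the bounds may be infinite and $f$ may be nonconvex. The variables are partitioned into blocks $b_1,\dots,b_d$ of size at most $B$, and a point $x_0\in\calC$ is given. We assume throughout that
\begin{description}
\item[AS.1:] $f$ is continuously differentiable on a neighborhood of $\calC$, with gradient $g$;
\item[AS.2:] $f_{\rm low}=\inf_\calC f$ satisfies $f(x_0)-f_{\rm low}\le\Gamma$, where $\Gamma>0$;
\item[AS.3:] $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\calC$, where $L>0$.
\end{description}
Function values are not available. A \emph{query} is a pair $(x,\ell)$ with $x\in\calC$. Its answer is a random vector $(\hat g_i)_{i\in b_\ell}$ whose conditional law, given the past, depends only on $(x,\ell)$. We study two noise models:
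\begin{description}
\item[(G)] $\hat g_i=g_i(x)(1+\delta\xi_i)$, with independent standard normal $\xi_i$ and $\delta\in(0,1]$;
\item[(V)] $\E[\hat g_i]=g_i(x)$ and ${\rm Var}(\hat g_i)\le\delta^2g_i(x)^2$, with $\delta>0$ and an otherwise arbitrary law.
\end{description}

Model (G) is the one used by Seraghiti~\cite{badag} to test \badag, a Block Coordinate Gradient (BCG) method with AdaGrad step sizes. That paper also proves a rate for a box-constrained version with exact gradients. Its noisy experiments are unconstrained, and its constrained experiment uses exact gradients. We ask what happens when noise and bounds are both present.

Without bounds, relative noise is benign. A step $-\hat g/(L(1+\delta^2))$ on a uniformly random block decreases $f$ in expectation by at least $\|g\|^2/(2dL(1+\delta^2))$. Hence
\begin{equation}\label{eq:unconstrained}
\calO\big(d(1+\delta^2)L\Gamma\epsilon^{-2}\big)
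\end{equation}
queries give $\|g\|\le\epsilon$ with constant probability, whatever the block size. This argument works because the noise vanishes at a solution. At an active bound, however, $g_i$ tends to a Lagrange multiplier, whose size is not controlled by $L$ or $\Gamma$. The noise then persists and can be arbitrarily large.

\paragraph*{Outline and Contributions}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:bias} treats \badag. Sections~\ref{sec:algo} and~\ref{sec:conv} present and analyze a radius-controlled BCG method, \name. Section~\ref{sec:lower} proves the lower bound. To state the results, set
\begin{equation}\label{eq:kappa}
\kappa=1+\frac{\log(2B)}{I},\qquad
I=\begin{cases}\delta^{-2}&\text{under (G)},\\ \log(1+\delta^{-2})&\text{under (V)}.\end{cases}
\end{equation}
\begin{enumerate}
\item Under (G), every limit of cyclic or random \badag\ on the nonnegative orthant solves an explicitly perturbed complementarity problem. In particular, it is never a solution with a nonzero multiplier. The iterates can also be unbounded (Theorem~\ref{th:bias}).
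\item \name\ finds an $\epsilon$-critical point with $\calO(d\kappa L\Gamma\epsilon^{-2})$ queries. It converges linearly in the number of queries on strongly convex problems, and it keeps the order $\epsilon^{-2}$ when $L$, $\Gamma$ and $\epsilon$ are unknown (Theorem~\ref{th:upper}).
\item For large blocks, every randomized algorithm needs $\Omega(d\kappa L\Gamma\epsilon^{-2})$ queries, in both models (Theorem~\ref{th:lower}). The complexity is therefore $\Theta(d\kappa L\Gamma\epsilon^{-2})$, and no dimension-free bound such as~\eqref{eq:unconstrained} holds on boxes.
\end{enumerate}

\paragraph*{Notation}
The norm is Euclidean and $P_\calC$ is the projection onto $\calC$. The vector $y^{(\ell)}$ agrees with $y$ on $b_\ell$ and vanishes elsewhere. For $\lambda>0$ let
\[
v_\lambda(x)=P_\calC\big(x-g(x)/\lambda\big)-x,\qquad \chi_\lambda(x)=\lambda\|v_\lambda(x)\|.
\]
If $\Delta_i$ is the distance from $x_i$ to the bound lying in the direction $-g_i(x)$, then
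\begin{equation}\label{eq:comp}
\lambda\,|[v_\lambda(x)]_i|=\min(|g_i(x)|,\lambda\Delta_i).
\end{equation}
Thus $\chi_\lambda$ is nondecreasing in $\lambda$. We call $x$ \emph{$\epsilon$-critical} if $\chi_L(x)\le\epsilon$; the measure in~\cite{badag} is $\chi_1$. The symbols $c_0,c_1,c_2$ denote absolute constants.

\section{Related works}\label{sec:related}

In unconstrained optimization, (V) implies the strong growth condition, under which stochastic gradient descent has the deterministic rate~\cite{vaswani}. With constraints, the standard theory assumes a uniformly bounded variance and gives $\calO(\epsilon^{-4})$ samples~\cite{ghadimi,davis}. It gives no bound in terms of $L,\Gamma,\delta$ and $N$ for our problem, because the multipliers can be arbitrarily large.

Bellavia, Gratton, Morini and Toint~\cite{bellavia} prove an $\calO(\epsilon^{-2})$ iteration bound for stochastic AdaGrad on a box, provided that the gradient error decreases with the step. They also show that unbiasedness alone does not transfer a rate from the noisy criticality measure to the true one. Theorem~\ref{th:bias} describes the effect of this projection bias on \badag. Adaptive sampling methods~\cite{xie} enforce a decreasing error by increasing the batch size. At an active bound with a nonzero multiplier, reducing the absolute error to $\epsilon$ takes order $\epsilon^{-2}$ samples per iteration.

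The closest works are those of Hallak and Levy. In~\cite{hallak1} they show that, on a box, projected and conditional gradient methods tolerate deterministic componentwise relative errors that preserve signs. We use this compatibility between boxes and componentwise errors in Lemma~\ref{lem:step}. In~\cite{hallak2} they study, on compact sets, a relative-error oracle that fails with some probability. Under (G), a sign is wrong with a fixed positive probability at every query. One can reduce to the deterministic setting by repeating queries until all estimates in the run are likely to be accurate. This replaces $\log(2B)$ in~\eqref{eq:kappa} by $\log(BdL\Gamma\epsilon^{-2})$. We show that $d$ and $L\Gamma\epsilon^{-2}$ can be removed from this logarithm, and that $B$ cannot. We know of no earlier lower bound that separates boxes from $\R^N$ under this noise. Table~\ref{tab} summarizes the comparison.

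\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
 & Feasible set & Gradient error & Guarantee\\
\hline
\cite{vaswani} & $\R^N$ & unbiased, relative & $\calO(\epsilon^{-2})$ queries\\
\cite{ghadimi,davis} & convex & unbiased, bounded variance & $\calO(\epsilon^{-4})$ queries\\
\cite{bellavia} & box & decreasing with the step & $\calO(\epsilon^{-2})$ iterations\\
\cite{hallak1} & box & relative, sign preserving & $\calO(\epsilon^{-2})$ queries\\
\cite{badag} & box & none & $\calO(\epsilon^{-2})$ queries\\
This paper & box & (G) or (V) & $\Theta(d\kappa L\Gamma\epsilon^{-2})$ queries\\
\hline
\end{tabular}
\caption{Guarantees for smooth nonconvex problems. The lower bound in the last row is for large blocks.}\label{tab}
\end{table}

Several of our tools are borrowed. The Moreau envelope was used as a Lyapunov function by Davis and Drusvyatskiy~\cite{davis}. The removal of union-bound logarithms by tolerating occasional errors goes back at least to Feige et al.~\cite{feige}. Our hard function follows the chain principle of~\cite{carmon,arjevani}, and multiplying one potential per subproblem is an idea from direct product theorems~\cite{drucker}.

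\section{Box-constrained \badag\ under relative noise}\label{sec:bias}

Let $\calC=[0,\infty)^N$. With noisy gradients, Algorithm~5.1 of~\cite{badag} updates each coordinate $i$ of the selected block by
\begin{equation}\label{eq:badag}
\hat v_i=-\min(x_i,\hat g_i),\qquad \eta_i^2\leftarrow\eta_i^2+\hat v_i^2,\qquad x_i\leftarrow x_i+\frac{\hat v_i}{\max(1,\eta_i)}.
\end{equation}
Let $\zeta\sim\mathcal N(1,\delta^2)$. The function $c\mapsto\E[\min(c,\zeta)]$ is continuous, strictly increasing, negative at $0$, and tends to $1$. Denote its positive root by $c_\delta$.

\begin{theorem}\label{th:bias}
Apply~\eqref{eq:badag} under {\rm(G)}, with cyclic or uniformly random block selection.
\begin{enumerate}
\item[(i)] Almost surely, if the iterates converge to a point $\bar x$, then for every $i$
\[
g_i(\bar x)=0\quad\text{or}\quad \bar x_i=c_\delta\,g_i(\bar x).
\]
\item[(ii)] If $N=1$, $f(x)=\frac L2x^2+x$ and $c_\delta L\ge1$, then the iterates are almost surely unbounded.
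\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i$, and let $k_1<k_2<\dots$ be the iterations that update it. Let $Y_n$ and $\omega_n$ be the values of $\hat v_i$ and $\max(1,\eta_i)$ at iteration $k_n$. The conditional mean of $Y_n$ is $h(x_{k_n})$, where $h(x)=-\E[\min(x_i,g_i(x)\zeta)]$ is continuous.

Martingale differences $e_n$ satisfy $n^{-1}\sum_{j\le n}e_j\to0$ almost surely on the event that their conditional variances are bounded~\cite[Theorem~2.18]{hall}. We apply this to the centered versions of $Y_n$ and $Y_n^2$. Almost surely on the event that the iterates are bounded,
\[
\frac1n\sum_{j\le n}\big(Y_j-h(x_{k_j})\big)\to0\qquad\text{and}\qquad\omega_n=\calO(\sqrt n).
\]
Now $Y_j=\omega_j(x_{i,k_{j+1}}-x_{i,k_j})$ with $\omega_j$ nondecreasing, so summation by parts gives $|\sum_{j\le n}Y_j|\le2\omega_n\sup_k x_{i,k}$. On the same event, therefore,
\begin{equation}\label{eq:cesaro}
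\frac1n\sum_{j\le n}h(x_{k_j})\to0.
\end{equation}
If $g_i(x)<0$, then $h(x)\ge-g_i(x)>0$. If $g_i(x)>0$, then $h(x)=-g_i(x)\,\E[\min(x_i/g_i(x),\zeta)]$ has the sign of $c_\delta g_i(x)-x_i$. Since~\eqref{eq:cesaro} forces $h(\bar x)=0$, we obtain (i). In (ii) we have $c_\delta g(x)>x$ for all $x\ge0$. Thus $h$ has a positive minimum on every compact subset of $\calC$, and~\eqref{eq:cesaro} is impossible.
\end{proof}

For example, $c_{0.4}\approx8.1\cdot10^{-4}$, so (ii) applies once $L\ge1250$ at a noise level tested in~\cite{badag}. Averaging a fixed number of answers only reduces $\delta$, and so does not remove the bias.

\section{The \name\ framework}\label{sec:algo}

At an active bound, a wrong sign produces a step that may be much longer than the recent ones. We therefore keep a radius $\tau_k$, and require more samples for a step the further it exceeds this radius. The sample sizes are given by the following standard estimate.

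\begin{lemma}\label{lem:sample}
There are nondecreasing integers $n_r\le c_0\kappa(1+r)$, $r\ge0$, with the following property. From $n_r$ answers to a query $(x,\ell)$ one can compute an estimate $\tilde g$ such that
\begin{equation}\label{eq:accurate}
|\tilde g_i-g_i(x)|\le\tfrac14|g_i(x)|\quad\text{for all }i\in b_\ell
\end{equation}
with probability at least $1-8^{-r}/64$.
\end{lemma}

\begin{proof}
It suffices that each coordinate fails with probability at most $\beta=8^{-r}/(64B)$. Note that $\log(1/\beta)\le6(1+r)\log(2B)$. Under (G), take the mean of $\lceil32\delta^2\log(2/\beta)\rceil$ answers.

Under (V), take the coordinatewise median of an odd number $J$ of means, each of $\lceil128(1+\delta^2)\rceil$ answers. By Chebyshev's inequality, a mean fails with probability at most $e^{-I}/8$. Hence the median fails with probability at most $2^J(e^{-I}/8)^{J/2}=(2e^I)^{-J/2}$. Some $J\le2+2\log(1/\beta)/(I+\log2)$ is therefore enough. The bound on $n_r$ follows because $1+\delta^2\le2$ if $\delta\le1$, and $1+\delta^2\le2/I$ if $\delta\ge1$.
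\end{proof}

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 4.1: \name}
\begin{description}
\item[Step 0: Initialization.] Choose $\lambda_0>0$, $\tau_0>0$ and $\bar A\in(0,\infty]$. Set $A_0=0$ and $k=0$.
\item[Step 1: Block.] Draw $\ell_k$ uniformly from $\{1,\dots,d\}$, and set the level $r=0$.
\item[Step 2: Restart test.] If $A_k+4^r\tau_k^2>\bar A$, set
\[(x_{k+1},\lambda_{k+1},\tau_{k+1},A_{k+1})=(x_0,2\lambda_k,\tau_0,0),\]
increase $k$ by one and go to Step~1.
\item[Step 3: Trial step.] Query $(x_k,\ell_k)$ until this iteration has collected $n_r$ answers in total. Form $\tilde g$ as in Lemma~\ref{lem:sample}, extend it by zero outside $b_{\ell_k}$, and set
\[s=P_\calC(x_k-\tilde g/\lambda_k)-x_k.\]
\item[Step 4: Radius test.] If $\|s\|>2^r\tau_k$, increase $r$ by one and go to Step~2.
\item[Step 5: New iterate.] Set $r_k=r$, $s_k=s$, $\rho_k=2^r\tau_k$ and
\[(x_{k+1},\lambda_{k+1},\tau_{k+1},A_{k+1})=(x_k+s_k,\lambda_k,\rho_k/2,A_k+\rho_k^2).\]
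Increase $k$ by one and go to Step~1.
\end{description}}}
\end{center}

All iterates are feasible. When $L$ is known we take $\bar A=\infty$, and there are no restarts. Otherwise $A_k$ plays the role of the AdaGrad accumulator: the step size is halved when the squared radii have added up to $\bar A$.

\section{Convergence}\label{sec:conv}

We first show that the error in an accepted step is controlled by the exact step and the radius, however large the gradient is.

\begin{lemma}\label{lem:step}
Run iteration $k$ without the restart test. Condition on the past and on $\ell_k$, and let $p=v_{\lambda_k}(x_k)^{(\ell_k)}$. The iteration ends almost surely, and
\[
\E\|s_k-p\|^2\le\frac{\|p\|^2}{10}+\frac{\tau_k^2}{16},\qquad
\E[\rho_k^2]\le\frac{25}4\|p\|^2+\frac98\tau_k^2,\qquad
\Prob\Big(\rho_k\ge\frac34\|p\|\Big)\ge\frac{55}{56}.
\]
\end{lemma}

\begin{proof}
Call a level accurate if~\eqref{eq:accurate} holds for it. At such a level $\tilde g_i$ is $g_i$ times a factor in $[\frac34,\frac54]$. By~\eqref{eq:comp}, $s_i$ is then $p_i$ times a factor in the same interval. Almost surely all large levels are accurate, so the iteration ends.

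If the accepted level is accurate, then $\|s_k-p\|^2\le\|p\|^2/16$. If it is an inaccurate level $r$, then $\|s_k-p\|^2\le2\cdot4^r\tau_k^2+2\|p\|^2$. The first bound follows from
\[
\E\|s_k-p\|^2\le\frac{\|p\|^2}{16}+\sum_{r\ge0}\frac{8^{-r}}{64}\big(2\cdot4^r\tau_k^2+2\|p\|^2\big)=\Big(\frac1{16}+\frac1{28}\Big)\|p\|^2+\frac{\tau_k^2}{16}.
\]

If $r_k=0$, then $\rho_k=\tau_k$. If $r_k=r+1$ and the rejected level $r$ is accurate, then $2^r\tau_k<\frac54\|p\|$, so $\rho_k<\frac52\|p\|$. The remaining cases contribute at most $\sum_r(8^{-r}/64)4^{r+1}\tau_k^2=\tau_k^2/8$ to $\E[\rho_k^2]$. This is the second bound.

Finally, all levels are accurate with probability at least $55/56$, and then $\rho_k\ge\|s_k\|\ge\frac34\|p\|$.
\end{proof}

Even a short step away from an active bound can increase $f$ by an arbitrary amount. We therefore measure descent with the Moreau envelope
\[
M(x)=\min_{y\in\calC}\Big\{f(y)+\frac\lambda2\|y-x\|^2\Big\},
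\]
which satisfies $f_{\rm low}\le M\le f$ on $\calC$. We write $\E_k$ for the expectation given the history before iteration $k$.

\begin{lemma}\label{lem:descent}
Let $\bar A=\infty$ and $\lambda=\lambda_0\ge8L$. Then $W_k=\frac2\lambda(M(x_k)-f_{\rm low})+\frac14\tau_k^2$ satisfies
\[
\E_k[W_{k+1}]\le W_k-\frac{\|v_\lambda(x_k)\|^2}{10d}-\frac{\tau_k^2}{20}.
\]
\end{lemma}

\begin{proof}
The problem defining $M(x_k)$ is strongly convex. Let $\hat x$ be its solution, $q=\hat x-x_k$ and $v=v_\lambda(x_k)$. Optimality gives $\hat x=P_\calC(x_k-g(\hat x)/\lambda)$. Since $P_\calC$ is nonexpansive, $\|q-v\|\le\|q\|/8$, and so
\begin{equation}\label{eq:qv}
\tfrac89\|v\|\le\|q\|\le\tfrac87\|v\|,\qquad\|q-v\|\le\tfrac17\|v\|.
\end{equation}
Take $y=\hat x$ in the definition of $M(x_{k+1})$, and write $\ell=\ell_k$. As $s_k$ is supported on $b_\ell$,
\[
\tfrac2\lambda\big(M(x_{k+1})-M(x_k)\big)\le\|s_k-q^{(\ell)}\|^2-\|q^{(\ell)}\|^2
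\le2\|s_k-v^{(\ell)}\|^2+2\|(v-q)^{(\ell)}\|^2-\|q^{(\ell)}\|^2 .
\]
By Lemma~\ref{lem:step} and~\eqref{eq:qv}, the conditional expectation of the right-hand side is at most
\[
\Big(\frac15+\frac2{49}-\frac{64}{81}\Big)\frac{\|v\|^2}d+\frac{\tau_k^2}8\le-\frac{\|v\|^2}{2d}+\frac{\tau_k^2}8 .
\]
Lemma~\ref{lem:step} also gives $\frac14\E_k[\tau_{k+1}^2]\le\frac{25}{64d}\|v\|^2+\frac9{128}\tau_k^2$. Adding the two bounds yields
\[
\E_k[W_{k+1}]-W_k\le-\frac7{64d}\|v\|^2-\frac7{128}\tau_k^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:upper}
Apply \name\ to problem~\eqref{eq:problem} under {\rm(G)} or {\rm(V)}.
\begin{enumerate}
\item[(i)] Let $\lambda_0=8L$, $\tau_0^2=\Gamma/L$ and $\bar A=\infty$. The first $k$ iterations use at most $3c_0\kappa k$ queries in expectation, and
\[
\sum_{j=0}^\infty\E[\chi_L(x_j)^2]\le320\,dL\Gamma.
\]
In particular, if $\epsilon^2\le L\Gamma$, then $\calO(d\kappa L\Gamma\epsilon^{-2})$ queries give an $\epsilon$-critical point with probability at least $1/2$.
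\item[(ii)] If in addition $f$ is $\sigma$-strongly convex on $\calC$, with $0<\sigma\le L$ and minimizer $x^*$, then
\[
\E\|x_k-x^*\|^2\le\frac{8\Gamma}\sigma\Big(1-\frac\sigma{210\,dL}\Big)^k.
\]
\item[(iii)] Let $\lambda_0=1$, $\tau_0=1/20$ and $\bar A=1$. The first $k$ iterations always use at most $6c_0\kappa k$ queries, and
\[
\sum_{j=0}^\infty\E\big[\min(1,\chi_1(x_j)^2)\big]\le40\,d\Lambda^2,\qquad\Lambda=\max(1,8L,2560\Gamma).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i)} Here $W_0\le\Gamma/(2L)$. Summing Lemma~\ref{lem:descent} gives $\sum_j\E\|v_\lambda(x_j)\|^2\le5d\Gamma/L$. The stated sum follows from $\chi_L\le\chi_\lambda=8L\|v_\lambda\|$.

The lemma also gives $\E[\tau_k^2]\le4W_0\le2\tau_0^2$. Since $\tau_{j+1}=2^{r_j-1}\tau_j$, the levels telescope:
\begin{equation}\label{eq:telescope}
\sum_{j<k}r_j=k+\log_2(\tau_k/\tau_0).
\end{equation}
By Jensen's inequality this sum has expectation at most $k+\frac12$. Iteration $j$ uses at most $c_0\kappa(1+r_j)$ queries, which proves the query count.

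For the last claim, take $k=\lceil1280\,dL\Gamma\epsilon^{-2}\rceil$ and return a uniformly random point among $x_0,\dots,x_{k-1}$, giving up if $12c_0\kappa k$ queries do not suffice. By Markov's inequality, each of the two ways to fail has probability at most $1/4$.

\textbf{(ii)} In the notation of Lemma~\ref{lem:descent}, $-\lambda q$ is a subgradient at $\hat x$ of $f$ plus the indicator of $\calC$. Hence $f(\hat x)-f_{\rm low}\le\lambda^2\|q\|^2/(2\sigma)$, and $M(x_k)-f_{\rm low}\le\lambda^2\|q\|^2/\sigma$. By~\eqref{eq:qv},
\[
\tfrac2\lambda(M(x_k)-f_{\rm low})\le(21L/\sigma)\|v\|^2 .
\]
Lemma~\ref{lem:descent} now gives $\E_k[W_{k+1}]\le(1-\sigma/(210dL))W_k$. We conclude with
\[
4LW_k\ge M(x_k)-f_{\rm low}\ge\tfrac\sigma2\|\hat x-x^*\|^2+\tfrac\sigma2\|q\|^2\ge\tfrac\sigma4\|x_k-x^*\|^2.
\]

\textbf{(iii)} The restarts divide the run into epochs, with $\lambda=1,2,4,\dots$. Each epoch follows a fresh run with $\bar A=\infty$, and ends only if that run has $\sum_j\rho_j^2>1$. When $\lambda\ge\Lambda$, Lemma~\ref{lem:descent} gives, for that run,
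\[
\E\sum_j\rho_j^2\le4\,\E\sum_j\tau_j^2\le80W_0\le\frac{160\Gamma}\lambda+20\tau_0^2<\frac18 .
\]
Such an epoch therefore ends with conditional probability at most $1/8$. The first $\lambda\ge\Lambda$ is at most $2\Lambda$, so
\begin{equation}\label{eq:epochs}
\E\sum_{\rm epochs}\lambda^2\le4\Lambda^2\Big(\frac43+\sum_{i\ge1}\frac{4^i}{8^i}\Big)\le10\Lambda^2 .
\end{equation}
For an iteration that restarts, let $\rho_j$ be the value that would have been obtained without the restart test. Then $\sum_j\min(1,\rho_j^2)\le2$ within each epoch. By the third bound of Lemma~\ref{lem:step} and $\lambda_j\ge1$,
\[
\E_j[\min(1,\rho_j^2)]\ge\frac1{2d}\sum_{\ell=1}^d\min\big(1,\|v_{\lambda_j}(x_j)^{(\ell)}\|^2\big)\ge\frac{\min(1,\chi_1(x_j)^2)}{2d\lambda_j^2}.
\]
Multiplying by $2d\lambda_j^2$, summing and using~\eqref{eq:epochs} gives the stated sum.

Every sampled level satisfies $2^r\tau_j\le1$. As in~\eqref{eq:telescope}, the highest levels sampled in the first $k'\ge1$ iterations of an epoch sum to at most $k'-1+\log_220\le5k'$. The query count follows.
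\end{proof}

\section{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{th:lower}
There is an absolute constant $c_1$ with the following property, in each of the models {\rm(G)} and {\rm(V)}. Let $d\ge1$, and suppose that
\[
L\Gamma\epsilon^{-2}\ge c_1,\qquad B\ge\max\big\{c_1,\ (L\Gamma\epsilon^{-2})^2,\ \delta^{-1},\ \delta^{10}\big\}.
\]
Consider any randomized algorithm that makes at most $d\kappa L\Gamma/(c_1\epsilon^2)$ queries. Then there is an instance of~\eqref{eq:problem}, with $d$ blocks of size $B$ and an admissible oracle, on which its output is $\epsilon$-critical with probability less than $1/2$.
\end{theorem}

The instance is a chain. To pass a link, the algorithm must find which few variables should leave their bounds, among many that should stay. The main difficulty is that a partial derivative which changes sign passes through zero, where relative noise vanishes. A well-placed query could then identify the variable at once. Under (G) we prevent this by placing the zeros at random.

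\subsection{The hard function}

Let $m=\lfloor B^{1/4}\rfloor$, $K=dm$ and $1\le T\le\sqrt B$. In each block choose $Tm$ disjoint \emph{cells} of $m$ coordinates, and assign $m$ of these cells to each of $T$ \emph{links}. A link thus has $K$ cells, spread evenly over the blocks.

Each cell $c$ has hidden data $(j_c,\mu_c)$. The \emph{marked} coordinate $j_c$ is uniform in $c$. The number $\mu_c$ has law $\nu$, which is uniform on $[\frac32,2]$ under (G) and is the point mass at $2$ under (V). All these variables are independent.

Fix smooth nondecreasing functions $\Phi,\theta$ on $\R$, with bounded first and second derivatives, such that
\[
\Phi=0\text{ on }(-\infty,\tfrac12],\quad\Phi=1\text{ on }[\tfrac34,\infty),\quad
\theta=0\text{ on }(-\infty,\tfrac14],\quad\theta'\ge2\text{ on }[\tfrac12,\tfrac34].
\]
For $z\in[0,1]^N$, with sums over the cells of link $t$, put
\begin{equation}\label{eq:progress}
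p_t(z)=\frac1K\sum_c\Big(z_{j_c}-\frac1{\sqrt m}\sum_{i\in c\setminus\{j_c\}}z_i\Big),\qquad
\psi_t(z)=\frac1K\sum_c\mu_cz_{j_c}\in[0,2].
\end{equation}
With the conventions $p_0=1$ and $\psi_{T+1}=0$, define
\[
H(z)=\sum_{i=1}^Nz_i-K\sum_{t=1}^T\big[\Phi(p_{t-1})\psi_t+\theta(p_t)\big],\qquad
\alpha_t=\theta'(p_t)+\Phi'(p_t)\psi_{t+1}\ge0 .
\]
For a coordinate $i$ of link $t$ we have
\begin{equation}\label{eq:partials}
\partial_iH=\begin{cases}1-\mu_c\Phi(p_{t-1})-\alpha_t&\text{if }i=j_c,\\ 1+\alpha_t/\sqrt m&\text{if $i$ is unmarked}.\end{cases}
\end{equation}
Coordinates outside the links have derivative $1$.

\begin{lemma}\label{lem:geometry}
There is an absolute constant $c_2\ge1$ such that, on $[0,1]^N$, $\nabla H$ is $c_2$-Lipschitz and $H(0)-\min H\le c_2KT$. If $p_T(z)\le\frac14$, then the criticality measure of $H$ on this box satisfies $\chi_{c_2}(z)>\sqrt K/12$.
\end{lemma}

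\begin{proof}
We have $\|\nabla p_t\|^2\le2/K$ and $\|\nabla\psi_t\|^2\le4/K$. The links are disjoint, so the linear map $z\mapsto(p_t,\psi_t)_{t=1}^T$ has squared norm at most $6/K$. As a function of these $2T$ variables, the sum of the brackets in $H$ has a Hessian with bounded entries and at most two nonzero entries per row. This proves the Lipschitz bound. Moreover, $H(0)=0$ and $H\ge-KT(2+\theta(1))$.

Let $t$ be the first index with $p_t(z)<\frac34$, so that $\Phi(p_{t-1})=1$. In link $t$, marked derivatives are at most $-\frac12$ and unmarked derivatives are at least $1$. Obtain $z^*$ from $z$ by setting the marked coordinates of this link to $1$ and its other coordinates to $0$. By~\eqref{eq:comp}, $\chi_{c_2}(z)\ge\frac12\|z-z^*\|$. The claim follows from $\frac14<p_t(z^*)-p_t(z)\le\sqrt{2/K}\,\|z-z^*\|$.
\end{proof}

\subsection{The oracle}

Under (G) the oracle is prescribed. Under (V) we use the same independent Gaussian answers, except in links with $p_t(z)\le\frac14$. In such a link $\alpha_t=0$. Writing $\varphi=\Phi(p_{t-1})$, its marked derivatives equal $\gamma=1-2\varphi$ and its unmarked derivatives equal $1$. We let marked coordinates return $\gamma$ exactly. Unmarked coordinates independently return $\gamma$ with probability $w=\delta^2/(4+\delta^2)$, and $1+w(1-\gamma)/(1-w)$ otherwise. This law has mean $1$ and variance $(1-\gamma)^2w/(1-w)\le\delta^2$, as required.

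In both models, the answers in a link with $p_t\le\frac14$ are therefore independent. They have a law $R_\varphi$ at unmarked coordinates and a law $R_{\varphi,\mu_c}$ at $j_c$, where $R_{0,\mu}=R_0$.

Let $D(P\|P')=\log\int(dP/dP')^2\,dP'\ge0$. A Gaussian integral gives, for $0<|\gamma|\le1$,
\begin{equation}\label{eq:gauss}
D\big(\mathcal N(\gamma,\delta^2\gamma^2)\,\big\|\,\mathcal N(1,\delta^2)\big)
=\log\frac1{|\gamma|\sqrt{2-\gamma^2}}+\frac{(1-\gamma)^2}{\delta^2(2-\gamma^2)}
\le\log\frac1{|\gamma|}+\frac{(1-\gamma)^2}{\delta^2}.
\end{equation}
We claim that $D_{\varphi,\mu}=D(R_{\varphi,\mu}\|R_\varphi)$ satisfies
\begin{equation}\label{eq:info}
\int D_{\varphi,\mu}\,\nu(d\mu)\le20I\qquad\text{for all }\varphi\in[0,1].
\end{equation}
Under (V), $D_{\varphi,\mu}\le\log(1/w)\le4I$. Under (G), apply~\eqref{eq:gauss} with $\gamma=1-\mu\varphi\in[-1,1]$. If $\varphi\le\frac14$, then $\gamma\ge\frac12$. Otherwise $\gamma$ has a density bounded by $8$. In either case $\log(1/|\gamma|)$ has mean at most $16$, and~\eqref{eq:info} follows because $I=\delta^{-2}\ge1$.

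\subsection{Finding the marked coordinates of one link}

Consider the following game on the cells of one link. In each of a bounded number of rounds, a randomized strategy chooses a block and a value $\varphi\in[0,1]$. For every cell $c$ of that block, it observes independent samples with law $R_{\varphi,\mu_c}$ at $j_c$ and law $R_\varphi$ at the other coordinates. At the end it outputs lists $S_c\subseteq c$ with $|S_c|\le16\sqrt m$. A cell is \emph{found} if $j_c\in S_c$ and its block was chosen at most $n$ times.

\begin{lemma}\label{lem:product}
Let $0<a<1$, $m\ge(7/a)^8$ and $n\le a^2\log m/(80I)$. For every strategy and every fixed set $\calA$ of cells, the probability that all cells of $\calA$ are found is at most $(3a)^{|\calA|}$.
\end{lemma}

\begin{proof}
Under (G), the law $R_{\varphi,\mu}$ is singular when $\mu\varphi=1$, and we redefine it there to be $R_\varphi$. In the redefined game each $\mu_c$ has a conditional density given the past. Hence $\mu_c\varphi=1$ has probability zero in every round, and the two games agree almost surely.

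Let $\Prob_0$ be the law of the game in which the cells of $\calA$ have no marked coordinate. Fix $c\in\calA$. For $j\in c$, let $Z_j(\mu)$ be the running product of the ratios $dR_{\varphi,\mu}/dR_\varphi$, evaluated at the observations of coordinate $j$ during the first $n$ visits to its block. Since the hidden data are independent, a change of measure gives
\begin{equation}\label{eq:change}
\Prob(\text{all cells of $\calA$ are found})\le\E_0\prod_{c\in\calA}X_c,\qquad
X_c=\int\frac1m\sum_{j\in S_c}Z_j(\mu)\,\nu(d\mu),
\end{equation}
where $X_c$ is evaluated at the end of the game. We dominate $X_c$ by a martingale.

For each $\mu$, stop the products just before the first of these visits at which the running sum of $D_{\varphi,\mu}$ would exceed $\frac14\log m$. Let $Z_j^*$ be the stopped products and $D^*\le\frac14\log m$ the stopped sum. Let $\mathcal E$ be the set of values $\mu$ for which stopping has occurred. For every sequence of choices of $\varphi$, Markov's inequality and~\eqref{eq:info} give
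\begin{equation}\label{eq:exposed}
\nu(\mathcal E)\le\frac{80nI}{\log m}\le a^2 .
\end{equation}
Write $\bar Z$ and $\bar Z^*$ for the averages over $j\in c$, and set
\[
F=\frac1m\sum_j(Z_j^*)^2e^{-D^*},\qquad
G=\frac1{m^2}\sum_{j\ne j'}Z_j^*Z_{j'}^*+m^{-3/4}F .
\]
Under $\Prob_0$, the new observations in a round are conditionally independent with law $R_\varphi$, and stopping is decided before they are drawn. Thus $\bar Z,\bar Z^*,F$ and $G$ are martingales for each $\mu$. The first three start at $1$, and $G$ starts at a value at most $2$. Since $e^{D^*}\le m^{1/4}$,
\[
\frac1m\sum_j(Z_j^*)^2\le m^{1/4}F,\qquad(\bar Z^*)^2\le G .
\]

We have $Z_j=Z_j^*$ for $\mu\notin\mathcal E$. Therefore, at all times and for every $S\subseteq c$ with $|S|\le16\sqrt m$,
\begin{align*}
\frac1m\sum_{j\in S}Z_j
&\le\bar Z-\bar Z^*+\mathbf 1_{\mathcal E}\bar Z^*+\frac1m\sum_{j\in S}Z_j^*\\
&\le\bar Z-\bar Z^*+aG+\frac{\mathbf 1_{\mathcal E}}{4a}+m^{-1/8}(F+4).
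\end{align*}
The second line uses $y\le ay^2+1/(4a)$ for $\bar Z^*$, and $y\le m^{-3/8}y^2+m^{3/8}/4$ for each $Z_j^*$. Define the martingale
\[
U_c=\frac a4+\int\big[\bar Z-\bar Z^*+aG+m^{-1/8}(F+4)\big]\,\nu(d\mu).
\]
Integrate the previous inequality and use~\eqref{eq:exposed}. With $S=\emptyset$ we find that $U_c\ge0$ at all times, and with $S=S_c$ that $U_c\ge X_c$ at the end. Initially, $U_c\le\frac94a+5m^{-1/8}\le3a$.

Given the past and the choice made in a round, the increments of the different $U_c$ are independent under $\Prob_0$. Their product is therefore a martingale, and~\eqref{eq:change} is at most $(3a)^{|\calA|}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Set
\[
a=\tfrac13(2e^4)^{-16},\qquad n=\Big\lfloor\frac{a^2\log m}{80I}\Big\rfloor,\qquad
Q=\Big\lceil\frac{d(n+1)}{16}\Big\rceil,\qquad T=\Big\lfloor\frac{L\Gamma}{144c_2^2\epsilon^2}\Big\rfloor .
\]
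For large $c_1$ we have $1\le T\le\sqrt B$, and Lemma~\ref{lem:product} applies. Also $n+1\ge\max\{1,a^2\log m/(80I)\}$, so that $TQ>d\kappa L\Gamma/(c_1\epsilon^2)$ for large $c_1$.

\medskip\noindent\textbf{Step 1: scaling.}
Let $h=12c_2\epsilon/(L\sqrt K)$, $\calC=[0,h]^N$, $x_0=0$ and $f(x)=(Lh^2/c_2)H(x/h)$. By Lemma~\ref{lem:geometry}, AS.1--AS.3 hold. By~\eqref{eq:comp}, the measure $\chi_L$ of $f$ at $hz$ is $12\epsilon/\sqrt K$ times the measure $\chi_{c_2}$ of $H$ at $z$. Both noise models are invariant under this scaling.

It thus suffices to consider an algorithm that makes fewer than $TQ$ queries to $H$, and to show that its output satisfies $p_T\le\frac14$ with probability greater than $1/2$. Averaging then gives a fixed choice of hidden data with the same property. We pad the run with dummy queries and regard the output as query number $TQ$.

\medskip\noindent\textbf{Step 2: a delayed oracle.}
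Divide the queries into $T$ phases of length $Q$. In phase $t$, the delayed oracle answers as the true one does, but with $p_s(z)$ replaced by $0$ for all $s\ge t$, both in~\eqref{eq:partials} and in the choice of noise. This changes nothing if $p_s(z)\le\frac14$ for all $s\ge t$. We claim that the points $z^1,z^2,\dots$ submitted to the delayed oracle satisfy
\begin{equation}\label{eq:claim}
\Prob\big(p_t(z^r)>\tfrac14\big)\le e^{-K}\qquad\text{for all }t\le T\text{ and }r\le tQ .
\end{equation}

Fix $t$ and $r$, and condition on the hidden data of the links before $t$. Answers in earlier phases do not depend on the remaining hidden data, and at most $Q-1$ answers of phase $t$ precede $z^r$. In those answers:
\begin{itemize}
\item the coordinates of links after $t$ have the known law $R_0$;
\item link $t$ behaves as in the game, with $\varphi=\Phi(p_{t-1}(z))$;
\item earlier links depend on the data of link $t$ only through the number $\psi_t(z)$ in $\alpha_{t-1}$.
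\end{itemize}

\noindent\textbf{Step 3: removing the dependence on $\psi_t$.}
Let $J=\lceil2B^2\max\Phi'\rceil$. Define a process $\Prob'$ by replacing $\psi_t(z)$, in each answer of phase $t$, by a fresh uniform point of the grid $\{2/J,4/J,\dots,2\}$.

The replacement matters only if $\Phi'(p_{t-1})\ne0$. In that case $p_{t-1}\in(\frac12,\frac34)$, so the noise in link $t-1$ is Gaussian and $\alpha_{t-1}\ge2$. By~\eqref{eq:partials}, the derivatives in that link have fixed signs. Their absolute values are at least $1$, and increase with $\psi_t$ at rate at most $\max\Phi'$.

Round $\psi_t(z)$ up to the grid. The ratio $\gamma$ of a derivative to its value after rounding lies in $[1-B^{-2},1]$. By~\eqref{eq:gauss}, scale invariance and $\delta\ge1/B$, each coordinate contributes at most $3B^{-2}$ to the divergence between the two answer laws. The whole block contributes at most $1$.

The process $\Prob'$ selects this grid point with probability $1/J$. Hence the likelihood ratio of one answer with respect to $\Prob'$ has conditional second moment at most $eJ$. By the Cauchy--Schwarz inequality,
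\begin{equation}\label{eq:cs}
\Prob\big(p_t(z^r)>\tfrac14\big)\le(eJ)^{Q/2}\,\Prob'\big(p_t(z^r)>\tfrac14\big)^{1/2}.
\end{equation}
Since $\delta\le B^{1/10}$, we have $I\ge B^{-1/5}/2$ and $n+1=\calO(B^{1/5}\log B)$. For large $c_1$ this gives $(n+1)\log(eJ)\le2m$, and therefore
\begin{equation}\label{eq:sizes}
(eJ)^{Q/2}\le e^K,\qquad Q\le2K .
\end{equation}

\noindent\textbf{Step 4: reduction to the game.}
Under $\Prob'$, everything except the answers in link $t$ during phase $t$ can be simulated without the data of link $t$. The algorithm thus defines a strategy for the game with at most $Q-1$ rounds. We let it output
\[
S_c=\{i\in c:z_i^r>\tfrac18\}\quad\text{if }\sum_{i\in c}z_i^r\le2\sqrt m,\qquad S_c=\emptyset\quad\text{otherwise}.
\]
These lists have size at most $16\sqrt m$.

Suppose that $p_t(z^r)>\frac14$. Each of the $K$ terms in the definition~\eqref{eq:progress} of $p_t$ is at most $1$, so more than $K/8$ of them exceed $\frac18$. For such a cell, $z_{j_c}^r>\frac18$ and $\sum_{i\in c}z_i^r\le1+\sqrt m$, so $j_c\in S_c$. At most $(Q-1)/(n+1)<d/16$ blocks are chosen more than $n$ times, and they contain fewer than $K/16$ cells of the link. Hence at least $K/16$ cells are found.

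Lemma~\ref{lem:product} and a union bound over sets of cells now give
\[
\Prob'\big(p_t(z^r)>\tfrac14\big)\le2^K(3a)^{K/16}=e^{-4K}.
\]
Together with~\eqref{eq:cs} and~\eqref{eq:sizes}, this proves~\eqref{eq:claim}.

\medskip\noindent\textbf{Step 5: conclusion.}
The union of the events in~\eqref{eq:claim} has probability at most $T^2Qe^{-K}\le2BKe^{-K}$. This is less than $1/2$ for large $c_1$, because $K\ge\lfloor B^{1/4}\rfloor$. Couple the true and delayed runs so that they agree as long as their answer laws agree. Outside the union they agree to the end, and the output satisfies $p_T\le\frac14$.\qed

\subsection{Comparison with previous works}

\begin{enumerate}
\item For fixed $\delta$, Theorem~\ref{th:lower} exceeds the unconstrained bound~\eqref{eq:unconstrained} by a factor of order $\log B$. The dimension-free guarantees under strong growth~\cite{vaswani} therefore have no analogue on boxes, even for independent Gaussian noise. Likewise, the tolerance to sign-preserving errors in~\cite{hallak1} does not extend to (G) at constant cost. In the range of Theorem~\ref{th:lower}, Gaussian noise costs only a constant factor exactly when $\delta=\calO(1/\sqrt{\log B})$.
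\item Access to single coordinates is provably cheaper than access to full gradients. Fix $\delta$ and let $N$ be large. With $d=1$, every method needs $\Omega(N\log N\cdot L\Gamma\epsilon^{-2})$ noisy partial derivatives. With $B=1$, \name\ uses $\calO(NL\Gamma\epsilon^{-2})$ on the same class of functions.
\item By Theorem~\ref{th:upper}(iii), the expected average of $\min(1,\chi_1(x_j))$ over $j\le k$ is at most $\Lambda\sqrt{40d/(k+1)}$. This is the order in $k$ that~\cite{badag} obtains with exact gradients, and neither function values nor $L$ are used. However, \name\ needs an upper bound on $\delta$, and our analysis uses a global Lipschitz constant, whereas~\cite{badag} needs only block constants for random selection.
\end{enumerate}

\section{Conclusion}

Under relative gradient noise, box-constrained \badag\ is biased and can be unbounded. A method that samples more before taking unusually long steps recovers the noise-free order $\epsilon^{-2}$. It pays a factor $\kappa$, logarithmic in the block size, which no algorithm can avoid for large blocks. Our lower bound concerns feasible queries and blocks of size at least $(L\Gamma\epsilon^{-2})^2$. The exact complexity for small blocks, and the effect of allowing infeasible queries, remain open.

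\end{document}
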